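\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{op}[theorem]{Open Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\intercal}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}

\title{The Shortest Shadow Path in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The shadow simplex method may choose among many projections, and Black showed that on some linear programs with a prescribed starting vertex every choice is exponentially slow. We determine how slow the best choice can be. For nondegenerate linear programs on polytopes combinatorially equivalent to a product of $r$ polygons with $p\geq 4$ sides each, the worst-case length of the shortest shadow path is exactly $(p-2)\sum_{i=0}^{r-1}(p-3)^i$. This is $3(2^r-1)$ for pentagons, where examples of polynomial encoding length attain it. On combinatorial cubes, in contrast, some shadow path is always a shortest path of the graph, which answers a question of Black in the negative. For arbitrary linear programs in general position with $n$ variables and $m$ inequalities, we show that the worst case of the best shadow equals the worst case of Borgwardt's dimension-by-dimension algorithm with at most $n$ variables and $m-n$ inequalities.
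\end{abstract}

\maketitle

\section{Introduction}

No pivot rule is known to make the simplex method run in polynomial time. Much of what can be proved in its favor concerns the \textbf{shadow pivot rules}, which go back to Gass and Saaty \cite{GassSaaty}. To maximize $\vc\T\vx$ over a polyhedron $P$ from a vertex $\vu$, such a rule picks an auxiliary objective $\vw$ whose only maximizer is $\vu$. It then tracks the optimum of $\vc+\lambda\vw$ as $\lambda$ falls from $\infty$ to $0$. The result is a \textbf{shadow path}. These paths underlie the average-case analysis of Borgwardt \cite{Borgwardt}, the smoothed analysis of Spielman and Teng \cite{SpielmanTeng}, and linear bounds on path lengths for $0/1$-polytopes \cite{ZeroOne}. Since $\vw$ is ours to choose, the limit of what any shadow rule can achieve is the length $\ell(P,\vc,\vu)$ of a shortest shadow path. We study the worst case of this quantity.

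Murty \cite{Murty} and Goldfarb \cite{Goldfarb} showed that one bad choice of $\vw$ can cost exponentially many pivots. Later examples include deformed products of polygons \cite{AmentaZiegler} and the Klee--Minty cube itself \cite{KleeMinty,Sparse}. Black \cite{Black} proved an exponential lower bound on $\ell$. He made $n$ successive vertex truncations of Goldfarb's $n$-cube to create a starting vertex with a very thin normal cone, and obtained $\ell\geq 2^n$ with $3n$ facets. Black and Xue \cite{BlackXue} have since used quadratically many facets to obtain an exponential bound even when $\vu$ minimizes $\vc\T\vx$.

Both constructions change the combinatorial type of the classical examples, and neither comes with a matching upper bound. Our first theorem defeats every shadow on a product of polygons, and the bound is best possible down to the last pivot. Nondegeneracy and general position are defined in Section \ref{sec:background}.

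\begin{theorem}\label{thm:polygons}
Let $p\geq 4$ and $r\geq 1$. Over all nondegenerate linear programs whose feasible region $P$ is combinatorially equivalent to a product of $r$ $p$-gons, and all starting vertices $\vu$, the maximum of $\ell(P,\vc,\vu)$ is exactly
\[(p-2)\sum_{i=0}^{r-1}(p-3)^i.\]
For fixed $p$, it is attained by rational linear programs of encoding length polynomial in $r$.
\end{theorem}

For $p=5$ we obtain a polytope of dimension $2r$ and diameter $2r$, with $5r$ facets, on which every shadow path from a certain vertex has length at least $3(2^r-1)$. Because the data are small, no shadow rule is even weakly polynomial from a prescribed starting vertex, which is the question of \cite[Open Problem 3.4]{Black}.

A product of quadrilaterals is a cube, and for $p=4$ the formula gives only the dimension. Black \cite[Open Problem 3.5]{Black} asked for combinatorial cubes with two vertices between which all shadow paths are exponentially long. There are none, even when the objective is prescribed.

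\begin{theorem}\label{thm:cubes}
Consider a nondegenerate linear program on a polytope $P$ that is combinatorially equivalent to a cube, or more generally to a product of simplices. For every vertex $\vu$, the number $\ell(P,\vc,\vu)$ equals the distance from $\vu$ to the optimum in the graph of $P$. In particular, it is at most $\dim P$.
\end{theorem}

Monotone paths of this length are well known to exist on cubes, even for unique sink orientations (see \cite{SzaboWelzl}). The new point is that one of them is a shadow path. The theorem is an existence statement: our choice of $\vw$ uses the optima of various faces, so it does not give a fast algorithm.

Finally, we remove the restriction on the combinatorial type. Let $L(n,m)$ be the maximum of $\ell(P,\vc,\vu)$ over linear programs in general position with $n$ variables and $m$ inequalities, where $P$ may be unbounded. Borgwardt's \textbf{dimension-by-dimension algorithm} \cite{Borgwardt} starts from an interior point at the origin and frees the variables one at a time. Let $D(n,k)$ be its largest number of steps on an instance in general position with at most $n$ variables and $k$ inequalities.

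\begin{theorem}\label{thm:minimax}
For all $m>n\geq 1$, we have $L(n,m)=D(n,m-n)$. The maximum is attained by a linear program and a starting vertex for which there is only one shadow path.
\end{theorem}

We do not have a closed formula for $D$. However, it is close to a classical quantity. Let $S(n,k)$ be the greatest length of \emph{any} shadow path of a linear program in general position with at most $n$ variables and $k$ inequalities.

\begin{cor}\label{cor:sandwich}
For all $n,k\geq 1$,
\[S(n,k)\leq L(n,n+k)\leq n\,(S(n,k)+1),\]
and $L(n,n+k)=O(\varphi^k)$ uniformly in $n$, where $\varphi=(1+\sqrt5)/2$. In particular, $L(n,3n)=O(2.62^n)$, and $L(n,m)\geq 2^n$ requires $m\geq 2.44n-O(1)$.
\end{cor}

The first inequality is essentially Black's reduction: $n$ extra facets turn one bad shadow into all shadows. The second shows that no use of $n$ extra facets improves on it by more than a factor of about $n$. Thus the base $2$ in his bound for $3n$ facets can be raised if and only if, with $2n$ inequalities, a single shadow path can be exponentially longer than Goldfarb's.

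Our proofs build on several earlier ideas. Auxiliary objectives with rapidly increasing weights appear in \cite{AdlerMegiddo,Todd,ZeroOne}, and comparing facets by their best vertices is familiar from Kalai's work \cite{Kalai}. The upper bounds combine these two devices. The lower bounds refine Black's thin cones so that they control a path in each face of a flag, and they use alternating deformations in the style of Amenta and Ziegler \cite{AmentaZiegler}.

\section{Background}\label{sec:background}

We consider linear programs $\max(\vc\T\vx)$ over $P=\{\vx\in\R^n:\va_i\T\vx\leq b_i \text{ for } i\in[m]\}$. We always assume that $P$ has a vertex and that the optimum is finite. The program is \textbf{nondegenerate} if exactly $n$ inequalities are tight at each vertex and $\vc\T\vx$ is not constant on any edge. Each nonempty face then has a unique $\vc$-maximizer. The program is in \textbf{general position} if no $n+1$ of the hyperplanes $\va_i\T\vx=b_i$ have a common point and any $n$ of the vectors $\vc,\va_1,\dots,\va_m$ are linearly independent. This implies nondegeneracy. We write $\ve_1,\dots,\ve_n$ for the standard basis and identify $\R^j$ with the span of $\ve_1,\dots,\ve_j$. A \textbf{positive combination} is a linear combination in which every coefficient is strictly positive.

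Let $\vs_1,\dots,\vs_n$ be the inner normals of the facets through a vertex $\vu$ of a nondegenerate program. The objectives maximized only at $\vu$ are the vectors $\vw=-\sum_i\mu_i\vs_i$ with all $\mu_i>0$. For such a $\vw$ and any $\lambda\geq0$, the optimal face of $\vc+\lambda\vw$ exists and is bounded. We call $\vw$ \textbf{admissible} if each of these faces is a vertex or an edge, which excludes only vectors in finitely many proper subspaces. As $\lambda$ decreases, the optimal faces then form the shadow path of $\vw$. It leads from $\vu$ to the optimum, and $\vc\T\vx$ strictly increases along it. Its length is its number of edges, and $\ell(P,\vc,\vu)$ is the minimum length over admissible $\vw$.

An instance of the dimension-by-dimension algorithm is a program with finite optimum over $Q=\{\vx\in\R^d:\va_i\T\vx\leq b_i\text{ for }i\in[k]\}$, where all $b_i>0$. Here general position refers to $\vc$, the $k$ constraint hyperplanes and the $d$ coordinate hyperplanes together. Let $\vv^j$ be the optimum over $Q_j=Q\cap\R^j$, so that $\vv^0=\mathbf{0}$. General position gives $v^j_j\neq0$, and after reflecting coordinates we may assume that $v^j_j>0$. In \textbf{stage} $j$, the algorithm follows the unique $\vc$-maximizer of $Q_j\cap\{x_j=t\}$ as $t$ grows from $0$ to $v^j_j$. This traces a polygonal curve from $\vv^{j-1}$ to $\vv^j$. Each of its segments ends at a vertex of $Q_j$ and counts as one step.

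By duality and general position, the set $I$ of constraints tight along a segment of stage $j$ has $j-1$ elements, and
\begin{equation}\label{eq:cert}
\vc=\tau\ve_j+\sum_{i\in I}y_i\va_i+\sum_{h>j}\gamma_h\ve_h
\qquad\text{with $\tau>0$, all $y_i>0$, and $\gamma_h\in\R$.}
\end{equation}
Indeed, $\tau$ is the slope of the optimal value as a function of $t$, and this concave function has its unique maximum at $v^j_j$. Conversely, if \eqref{eq:cert} holds, then every point of $Q_j$ at which $I$ is tight is optimal in its slice $\{x_j=t\}$.

\section{Short Shadow Paths}\label{sec:upper}

The idea behind all of our upper bounds is to leave the facets through $\vu$ one at a time, in an order that makes it impossible to return to any of them. We hold on longest to the facet with the best optimum. Once the path has passed that optimum, it is better than every point of every facet through $\vu$, so it cannot touch these facets again. The same reasoning applies recursively inside the chosen facet.

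Formally, let $F_n=P$. For $j=n,\dots,1$, let $F_{j-1}$ be a facet of $F_j$ that contains $\vu$ and, subject to this, has the largest possible maximum of $\vc\T\vx$. Let $\vv^j$ be the $\vc$-maximizer of $F_j$. Call a vertex of a face $F\ni\vu$ \textbf{remote} in $F$ if it lies on no facet of $F$ that contains $\vu$.

We take the slacks of the $n$ facets through $\vu$ as coordinates, numbered so that $F_j=P\cap\R^j$. Then $\vu=\mathbf{0}$, and a vertex of $F_j$ is remote exactly when its first $j$ coordinates are positive.

\begin{lem}\label{lem:remote}
For every nondegenerate program and every vertex $\vu$, there is an admissible $\vw=-(\mu_1,\dots,\mu_n)$ whose shadow path passes through $\vv^0,\vv^1,\dots,\vv^n$, and on which each vertex after $\vv^{j-1}$ and no later than $\vv^j$ is a remote vertex of $F_j$. The ratios $\mu_j/\mu_{j-1}$ may be taken as large as desired.
\end{lem}

\begin{proof}
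Set $\lambda_0=1$. For $j=1,\dots,n$, first choose $\mu_j>0$ so large that $\lambda_{j-1}\mu_jz_j>\vc\T\vv^n$ for every vertex $\vz$ with $z_j>0$. Then choose $\lambda_j\in(0,\lambda_{j-1})$ so small that $\vv^j$ is the unique best vertex of $F_j$ for $\vc\T\vx-\lambda_j\sum_{i\leq j}\mu_ix_i$. These are finitely many strict inequalities, so we may perturb $\vw$ at the end to make it admissible.

Let $\lambda\geq\lambda_j$, and let $\vz$ be a vertex outside $F_j$. Then $z_i>0$ for some $i>j$, and $\lambda\geq\lambda_{i-1}$. Hence
\[(\vc+\lambda\vw)\T\vz\leq\vc\T\vv^n-\lambda_{i-1}\mu_iz_i<0=(\vc+\lambda\vw)\T\vu.\]
So the path stays in $F_j$ while $\lambda\geq\lambda_j$, and it is at $\vv^j$ when $\lambda=\lambda_j$. A vertex after $\vv^{j-1}$ has objective value greater than $\vc\T\vv^{j-1}$. By the choice of $F_{j-1}$, it lies on no facet of $F_j$ through $\vu$.
\end{proof}

The lemma gives a purely combinatorial bound:
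\begin{equation}\label{eq:remote}
\ell(P,\vc,\vu)\leq\sum_{j=1}^n\#\{\text{remote vertices of }F_j\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:cubes}]
Let $G$ be the smallest face containing $\vu$ and the optimum $\vv$. In a product of simplices, $G$ is a combinatorial cube whose dimension $d$ is the distance from $\vu$ to $\vv$. If $F_j$ properly contains $G$, then some facet of $F_j$ contains $G$. The chosen facet $F_{j-1}$ therefore contains $\vv$, and hence $G$. It follows that $F_d=G$ and $\vv^d=\vv$. Each of $F_1,\dots,F_d$ is a combinatorial cube, whose only remote vertex is the one opposite to $\vu$. Thus the path of Lemma \ref{lem:remote} has length at most $d$, and no path is shorter.
\end{proof}

The same count shows that Black's construction needs linearly many truncations to produce an exponential bound. After $k$ vertex truncations of an $n$-cube, $\vu$ lies on at least $n-k$ original facets. So at most $2^k$ original vertices are remote in each $F_j$. There are at most $kn$ new vertices, and thus $\ell\leq n(2^k+k)$.

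There is also a consequence for steepest edge rules, which choose the improving edge direction $\vd$ maximizing $\vc\T\vd/\|\vd\|$. Black \cite[Theorem 1.4]{Black} gave a cube that is bad for all norms with $\|\ve_1\|=\dots=\|\ve_n\|=1$. The link between shadows and norms used in his proof shows that some restriction on the norm is unavoidable for cubes.

\begin{cor}
In the setting of Theorem \ref{thm:cubes}, there is a norm induced by an inner product, depending on $P$, $\vc$ and $\vu$, for which the steepest edge rule takes at most $\dim P$ steps from $\vu$.
\end{cor}

\begin{proof}
Let $\vw$ give a shortest shadow path, and suppose that this path leaves a vertex at parameter $\lambda>0$. Every improving edge direction $\vd$ at that vertex has $(\vc+\lambda\vw)\T\vd\leq0$. Hence $\vw\T\vd<0$ and $\vc\T\vd/|\vw\T\vd|\leq\lambda$, with equality only for the edge of the path. These finitely many strict comparisons persist when $|\vw\T\vd|$ is replaced by $((\vw\T\vd)^2+\delta\,\vd\T\vd)^{1/2}$ for small $\delta>0$.
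\end{proof}

For a general polyhedron, the path of Lemma \ref{lem:remote} is never blocked by a facet through $\vu$. It is therefore a run of Borgwardt's algorithm on the other constraints.

\begin{lem}\label{lem:upper}
For all $m>n\geq1$, we have $L(n,m)\leq D(n,m-n)$.
\end{lem}

\begin{proof}
Take a program in general position, and let $d$ be least with $\vv^d=\vv^n$. We may assume that $d\geq1$. We claim that $\vv^j$ is remote in $F_j$ for $1\leq j\leq d$. This holds for $j=d$ by Lemma \ref{lem:remote}. If it holds for $j+1$, then $\vv^j\neq\vv^{j+1}$, so the path moves from $\vv^j$ to a remote vertex of $F_{j+1}$ in one pivot. A pivot leaves only one facet, here $x_{j+1}=0$. So the first $j$ coordinates of $\vv^j$ are already positive, proving the claim.

Let $Q\subseteq\R^d$ be defined by the restrictions of the $m-n$ inequalities that are not tight at $\vu$. For $1\leq j\leq d$, the polyhedra $Q_j$ and $F_j$ agree near $\vv^j$, so $\vv^j$ is also the optimum of $Q_j$. Thus $Q$ is an instance of the dimension-by-dimension algorithm, and it inherits general position.

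For any set $I$ of $j-1$ constraints of $Q$, the restrictions to $\R^j$ of $\vc$ and $-\va_i$ for $i\in I$ form a basis, and $\ve_j$ has no zero coordinate in this basis. Take the ratios in Lemma \ref{lem:remote} so large that, for all $j$ and $I$, the coordinates of $(\mu_1,\dots,\mu_j)$ in this basis have the same signs as those of $\ve_j$.

An edge of the shadow path between $\vv^{j-1}$ and $\vv^j$ ends at a remote vertex of $F_j$. So it is cut out of $F_j$ by such a set $I$. It is the optimal face of $\vc+\lambda\vw$ for some $\lambda>0$, which means that $(\mu_1,\dots,\mu_j)$ is a positive combination of the basis. Then so is $\ve_j$, and \eqref{eq:cert} holds. These edges are therefore exactly the segments of stage $j$, and the length of the path is the number of steps taken on $Q$.
\end{proof}

\section{Forcing Every Shadow Along a Flag}\label{sec:forcing}

To reverse Lemma \ref{lem:upper}, we start from a run of Borgwardt's algorithm and add $n$ facets through the origin. A thin normal cone around $-\ve_n$ forces every shadow to follow the last stage. To force all stages, we make the cone thin at a different scale for each $j$. We use the following criterion to check the result.

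\begin{lem}\label{lem:criterion}
Let $G$ be a nonempty face of a nondegenerate program, and let $W_G$ be the cone generated by $\vc$ and the inner normals of the facets containing $G$. If $W_G$ contains the inner normals of all facets through $\vu$, then $G$ is a vertex or an edge of every shadow path from $\vu$.
\end{lem}

\begin{proof}
The inner normals at $\vu$ generate a full-dimensional cone inside $W_G$, and $-\vw$ is interior to it for every admissible $\vw$. So $-\vw$ is interior to $W_G$ and is a positive combination of its generators. If $\alpha$ is the coefficient of $\vc$, then $\vc+\alpha^{-1}\vw$ is a positive combination of the outer normals of the facets containing $G$. Its optimal face is therefore $G$.
\end{proof}

Fix a set $J\subseteq[n-1]$ with no two consecutive elements, and a parameter $M\geq1$. Define $\vs_n,\dots,\vs_1$ recursively by
\begin{equation}\label{eq:cone}
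\vs_j=\ve_j+M^{n-j}\vt_j,\qquad
\vt_j=\begin{cases}\vs_{j+1}&\text{if }j\in J,\\ \vs_{j+1}+\dots+\vs_n&\text{if }j\notin J.\end{cases}
\end{equation}
In particular, $\vs_n=\ve_n$, and $\vs_{j+1},\dots,\vs_n$ have the same span as $\ve_{j+1},\dots,\ve_n$. The case $J=\emptyset$ suffices for Theorem \ref{thm:minimax}. The extra freedom will let us control the combinatorial type in Section \ref{sec:polygons}.

\begin{lem}\label{lem:forcing}
Suppose that \eqref{eq:cert} holds for some $j\in[n]$ and some finite set $I$, with $\gamma_{j+1}>0$ if $j\in J$. Suppose also that $\vc$, the $\va_i$ for $i\in I$, and $\ve_{j+1},\dots,\ve_n$ together span $\R^n$. Then for all sufficiently large $M$, each of $\vs_1,\dots,\vs_j$ is a positive combination of $\vc$, the $-\va_i$ for $i\in I$, and $\vs_{j+1},\dots,\vs_n$.
\end{lem}

\begin{proof}
We represent vectors using the generators $\vc$, the $-\va_i$, and $\hat\vs_h=M^{n-j-1}\vs_h$ for $h>j$. Since $\ve_h=\vs_h-M^{n-h}\vt_h$, the vector $\ve_{j+1}$ is a combination of the $\hat\vs$'s with coefficients $O(1)$ as $M\to\infty$. For $h>j+1$, the coefficients of $\ve_h$ are $O(1/M)$. By the spanning hypothesis, each of $\ve_1,\dots,\ve_{j-1}$ then has a representation with coefficients $O(1)$.

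By \eqref{eq:cert},
\[\vs_j=\frac1\tau\Big(\vc+\sum_{i\in I}y_i(-\va_i)-\sum_{h>j}\gamma_h\ve_h\Big)+M^{n-j}\vt_j.\]
The coefficients of $\vc$ and of the $-\va_i$ are positive constants. If $j\notin J$, every $\hat\vs_h$ has coefficient $M+O(1)$. If $j\in J$, this is still true of $\hat\vs_{j+1}$. In that case $j+1\notin J$, so $-\ve_{j+1}=-\vs_{j+1}+\sum_{h>j+1}\hat\vs_h$, and every other $\hat\vs_h$ has coefficient $\gamma_{j+1}/\tau+O(1/M)$. Either way, there is a constant $\kappa>0$ such that all coefficients of $\vs_j$ are at least $\kappa$ for large $M$.

Now let $l<j$, and suppose that $\vs_{l+1},\dots,\vs_j$ have representations with all coefficients at least $\kappa$. Then so does $\vt_l$. Hence all coefficients of $\vs_l=\ve_l+M^{n-l}\vt_l$ are at least $M\kappa-O(1)$, which exceeds $\kappa$ for large $M$. The lemma follows by downward induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
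By Lemma \ref{lem:upper}, it remains to construct the example. Take an instance $Q$ attaining $D(n,m-n)$, and suppose first that it has exactly $n$ variables. Use \eqref{eq:cone} with $J=\emptyset$, and let
\[P=Q\cap\{\vx:\vs_j\T\vx\geq0\text{ for all }j\in[n]\},\qquad\vu=\mathbf{0}.\]
Let $\vz$ be the final point of a segment of stage $j$. Then $\vs_h\T\vz=0$ for $h>j$ and $\vs_j\T\vz=z_j>0$. For large $M$, downward induction in \eqref{eq:cone} gives $\vs_l\T\vz\geq z_j$ for all $l<j$. So $\vz$ is a vertex of $P$ with exactly $n$ tight inequalities, and the segment is an edge of $P$. The inner normals of the facets containing this edge are the $-\va_i$ for $i\in I$ and $\vs_{j+1},\dots,\vs_n$, with $I$ as in \eqref{eq:cert}. The segments thus form an edge path $\Gamma$ from $\vu$ to the optimum.

By Lemma \ref{lem:forcing}, the following holds for large $M$. For every edge $G$ of $\Gamma$, each inner normal at $\vu$ either belongs to a facet containing $G$ or is interior to $W_G$.

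If $Q$ has $d<n$ variables, carry this out in $\R^d$. Then add $n-d$ nonnegative variables, each with objective coefficient $-1$. The old objective is the sum of the new objective and the new inner normals, so the property just stated still holds.

That property survives small perturbations of the data, as do the vertices of $\Gamma$ and the optimality of its last vertex. We may therefore put the program in general position. By Lemma \ref{lem:criterion}, every shadow path from $\vu$ contains every edge of $\Gamma$, so it equals $\Gamma$.
\end{proof}

If a polytope is wanted, one more inequality, placed beyond all vertices, bounds this example without changing its shadow paths from $\vu$.

\begin{proof}[Proof of Corollary \ref{cor:sandwich}]
By Theorem \ref{thm:minimax}, we may work with $D(n,k)$. Take a shadow path of length $S(n,k)$ with auxiliary objective $\vw$. Move the origin to an interior point near its starting vertex, and use $-\vw\T\vx$ as the last coordinate. The last stage then has one segment on each edge of the path. This remains true after perturbing the coordinates into general position, so $D(n,k)\geq S(n,k)$.

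Conversely, the final points of the segments of stage $j$ are the successive optimal vertices of $Q_j$ for $\vc-\tau\ve_j$ as $\tau$ decreases to $0$. They form a shadow path of $Q_j$, so there are at most $S(n,k)+1$ of them. This gives the second inequality.

Moreover, $Q_j$ has no more vertices than some $j$-polytope with at most $k+1$ facets. By the Upper Bound Theorem \cite{McMullen}, the sum of these numbers over $j$ is at most $4\sum_i\binom{k+1-i}{i}$. This is four times a Fibonacci number and is $O(\varphi^k)$. The last claims follow from $\varphi^2<2.62$ and $\log 2/\log\varphi>1.44$.
\end{proof}

The growth rate of $L(n,3n)$ thus lies between $2$ and $2.62$, and it is the same as that of $S(n,2n)$. We have not determined it.

\begin{op}
Is $L(n,3n)=2^{n+o(n)}$?
\end{op}

\section{Exact Bounds for Products of Polygons}\label{sec:polygons}

We now prove Theorem \ref{thm:polygons}. Put $q=p-3$ and $n=2r$. A $j$-dimensional face through $\vu$ is combinatorially a product of $a\leq j/2$ of the polygons and $j-2a$ edges. A $p$-gon has $q$ remote vertices and an edge has one, so the face has $q^a$. By \eqref{eq:remote},
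\[\ell(P,\vc,\vu)\leq\sum_{j=1}^{2r}q^{\lfloor j/2\rfloor}=(q+1)\sum_{i=0}^{r-1}q^i,\]
which is the claimed value. For $p=4$, opposite vertices of the standard cube attain it. From now on, $q\geq2$.

To attain the bound, we must force all remote vertices along a flag onto every shadow path. The $i$th polygon will have coordinates $(x_{2i-1},x_{2i})$ and will consist of two vertical walls, a roof with $q-1$ edges, and a floor with two edges. Its walls and roof move slightly with the \emph{previous} polygon, which produces a certificate \eqref{eq:cert} at every remote vertex. Its floor comes from \eqref{eq:cone} and moves a great distance with the \emph{later} polygons, which forces the shadows. The dependencies thus run in both directions. They do not interfere because the floor moves only vertically, while the walls and roof respond only to a horizontal coordinate.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:polygons}]
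\emph{Construction.} Let $\theta_h=q+1-h$ for $0\leq h\leq q$, and define planar vectors
\[\nu_0=(1,0),\qquad \nu_h=(\theta_h,1)\quad(0<h<q),\qquad\nu_q=(-1,0).\]
Let $\beta_0=\beta_q=1$. For $0<h<q$, choose $\beta_h$ so that the line $\nu_h\T(\xi,\eta)=\beta_h$ is tangent to the parabola $\eta=2q+3-\frac q2(\xi+1)^2$. The points of tangency have $\xi=-1+\theta_h/q\in(-1,0]$. Hence the inequalities $\nu_h\T(\xi,\eta)\leq\beta_h$ define an unbounded polygon with $q+1$ edges. Its vertices are $V_1,\dots,V_q$, where $V_h$ lies on edges $h-1$ and $h$, and all of them have $\eta\geq3$.

Let $K=q(q+1)$. Set $g_h=K$ for even $h$ and $g_h=0$ for odd $h$, except that $g_q=-K$ if $q$ is odd. Fix a rational $\varepsilon>0$ with $2\varepsilon K\leq\frac12$, so small that changing each $\beta_h$ by at most $2\varepsilon K$ preserves the labeled combinatorial type of this polygon and keeps its vertices above $\eta=2$.

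Write $\ve_{-1}=\mathbf{0}$ and $x_{-1}=0$. For $\omega\in\R^2$, let $\omega^{(i)}=\omega_1\ve_{2i-1}+\omega_2\ve_{2i}$. Define
\[\va_{i,h}=\nu_h^{(i)}-\varepsilon g_h\ve_{2i-3},\qquad
\vc_i=\sum_{l=1}^{i}\varepsilon^{-l}(\ve_{2l-1}+\ve_{2l}),\qquad\vc=\vc_r.\]
Take $\vs_1,\dots,\vs_n$ from \eqref{eq:cone}, with $J$ the set of odd indices. Let $P$ be defined by $r$ blocks of $p$ inequalities, where block $i$ is
\[\va_{i,h}\T\vx\leq\beta_h\quad(0\leq h\leq q),\qquad\vs_{2i-1}\T\vx\geq0,\qquad\vs_{2i}\T\vx\geq0.\]
The starting vertex is $\vu=\mathbf{0}$.

\smallskip
\emph{Combinatorial type.} Let $T_i=M^{n-2i}\vt_{2i}\T\vx$. It depends only on coordinates after $x_{2i}$, and it is nonnegative whenever the later blocks are satisfied. With $(\xi,\eta)=(x_{2i-1},x_{2i})$, block $i$ reads
\[\nu_h\T(\xi,\eta)\leq\beta_h+\varepsilon g_hx_{2i-3},\qquad
\xi+M^{n-2i+1}(\eta+T_i)\geq0,\qquad\eta+T_i\geq0.\]
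Fix any values $|x_{2i-3}|\leq2$ and $T_i\geq0$. The walls lie on opposite sides of $\xi=0$, within $|\xi|\leq\frac32$. The two floor edges meet at $(0,-T_i)$ and satisfy $\eta\leq\frac32$ between the walls, while the roof lies above $\eta=2$. So the block defines a $p$-gon whose labeled type is the same for all these values. Furthermore, the $\xi$-coordinate of each of its vertices does not depend on $T_i$.

Every point of $P$ has all $T_i\geq0$ and, by induction on $i$, all $|x_{2i-1}|\leq\frac32$. The even coordinates are then bounded by downward induction, so $P$ is a polytope. At any point of $P$, at most two inequalities of each block are tight, and two tight ones are consecutive. A vertex of $P$ therefore selects a vertex of each $p$-gon.

Conversely, select a vertex of each $p$-gon. The resulting $2r$ equations determine first $x_1,x_3,\dots,x_{n-1}$ and then $x_n,x_{n-2},\dots,x_2$. Along the way we get $|x_{2i-1}|\leq\frac32$ and $T_i\geq0$, so all other inequalities hold strictly. Hence, for every $M\geq1$, the polytope $P$ is simple and has the vertex--facet incidences of a product of $r$ $p$-gons.

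\smallskip
\emph{Certificates.} The face $P\cap\R^j$ is cut out by $\vs_{j+1},\dots,\vs_n$. For $j=2i$, its remote vertices are those that select some $V_{h_1},\dots,V_{h_i}$ in the first $i$ blocks. For $j=2i-1$, they select some $V_{h_1},\dots,V_{h_{i-1}}$ and lie on the wall $h=0$ of block $i$. We show that each of these vertices satisfies \eqref{eq:cert} with all $\gamma_h>0$, where $I$ indexes its $j$ tight wall and roof inequalities.

Let $g$ be the function on the closed upper half-plane that is linear on each cone $N_h=\operatorname{cone}(\nu_{h-1},\nu_h)$ and has $g(\nu_h)=g_h$. Since $(\theta_0,1)=\nu_0+\nu_1$ and $(\theta_q,1)=\nu_{q-1}+\nu_q$, we have
\[g(\theta_h,1)=\begin{cases}K&\text{for even }h,\\0&\text{for odd }h,\end{cases}\qquad 0\leq h\leq q.\]
Let $\rho\in(0,q)$ and $h\in[q]$. Since $K/\theta\geq q$ on $[1,q+1]$, the intermediate value theorem gives a solution $\omega$ of $g(\omega)=\rho$ of each of the following forms:
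\begin{itemize}
\item[(a)] $\omega=(\theta,1)$ with $\theta_h<\theta<\theta_{h-1}$;
\item[(b)] $\omega=(1,1/\theta)$ with $\theta_h<\theta<\theta_{h-1}$;
\item[(c)] $\omega=(\theta,0)$ with $0<\theta<1$.
\end{itemize}
In cases (a) and (b), $\omega$ is interior to $N_h$, so $\omega^{(i)}-\varepsilon\rho\,\ve_{2i-3}$ is a positive combination of $\va_{i,h-1}$ and $\va_{i,h}$. In case (c), it is a positive multiple of $\va_{i,0}$.

We claim that for all $i\in\{0,\dots,r\}$ and $h_1,\dots,h_i\in[q]$, there is $\rho\in(0,q)$ such that $\vc_i+\varepsilon^{-i}\rho\,\ve_{2i-1}$ is a positive combination of the $2i$ normals belonging to $V_{h_1},\dots,V_{h_i}$. For $i=0$, this vector is zero and there is nothing to prove. Let $i\geq1$, take the $\rho$ given for $h_1,\dots,h_{i-1}$, and choose $\omega$ as above with $h=h_i$. Then
\[\big(\vc_{i-1}+\varepsilon^{-(i-1)}\rho\,\ve_{2i-3}\big)+\varepsilon^{-i}\big(\omega^{(i)}-\varepsilon\rho\,\ve_{2i-3}\big)=\vc_{i-1}+\varepsilon^{-i}\omega^{(i)}\]
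is a positive combination of the normals involved. In the three cases, the right side is
\[\vc_i+\varepsilon^{-i}(\theta-1)\ve_{2i-1},\qquad
\vc_i-\varepsilon^{-i}(1-1/\theta)\ve_{2i},\qquad
\vc_i-\varepsilon^{-i}(1-\theta)\ve_{2i-1}-\varepsilon^{-i}\ve_{2i}.\]
The first expression completes the induction, because $\theta-1\in(0,q)$. Since $\vc-\vc_i$ is a positive combination of $\ve_{2i+1},\dots,\ve_n$, the second gives \eqref{eq:cert} for $j=2i$ and the third gives it for $j=2i-1$. In both, all $\gamma_h$ are positive.

\smallskip
\emph{Forcing.} The certificates do not involve $M$. The spanning hypothesis of Lemma \ref{lem:forcing} holds because the $n$ normals at a vertex are independent. Thus, for large $M$ and every remote vertex $\vz$ of $P\cap\R^j$, the vectors $\vs_1,\dots,\vs_j$ are interior to $W_{\vz}$, while $\vs_{j+1},\dots,\vs_n$ are among its generators. This remains true if we add $(\delta,\delta^2,\dots,\delta^n)$ to $\vc$ for small $\delta>0$, which makes the program nondegenerate. By Lemma \ref{lem:criterion}, every shadow path from $\vu$ visits all of these vertices. There are $q^{\lfloor j/2\rfloor}$ of them for each $j\in[n]$, and they are distinct from one another and from $\vu$. So every shadow path has length at least $(q+1)\sum_{i<r}q^i$.

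\smallskip
\emph{Encoding length.} For fixed $p$, the numbers $\beta_h$, $g_h$ and $\varepsilon$ are rational constants. Each certificate solves a system of linear equations and strict inequalities of size polynomial in $r$, so it may be chosen of polynomial size. The coefficients in the proof of Lemma \ref{lem:forcing} are then Laurent polynomials in $M$. Their degrees are $O(n^2)$, and their encoding lengths are bounded by one polynomial in $r$ for all the vertices. They are positive for all large $M$, so by Cauchy's bound on roots they are all positive at some integer $M$ with polynomially many bits. Once $M$ is fixed, the requirements on $\delta$ say that certain polynomials in $\delta$ of polynomial size are positive or nonzero. They hold for all small $\delta>0$, so the same bound provides a $\delta$ with polynomially many bits.
\end{proof}

The construction uses the freedom to realize a polygon with two parallel walls and a nearly flat floor. Other polytopes may be less flexible, and we do not know whether Theorem \ref{thm:cubes} describes the only exception.

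\begin{op}
Let $R$ be a simple polytope that is not combinatorially a product of simplices. Are there linear programs on realizations of the $r$-fold product $R^r$, with suitable starting vertices, for which every shadow path has length exponential in $r$?
\end{op}

\end{document}
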